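\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{The Speed Limit of Wireless Policy Switching and\\ How Local Dual Variable Regression Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study power control in planar wireless networks of bounded density, where the sum rate is maximized subject to a minimum ergodic rate for every user. Optimal policies switch among several power vectors, and we determine how quickly such switching can approach the optimum. For $N$ users and $T$ slots, the worst-case per-user error of the best schedule is $\min\{T^{-1/2},\sqrt N/T\}$, up to logarithmic factors. The lower bound applies to centralized schedules with unlimited computation. It shows that planar networks with short-range interference can be as slow as networks with no geometry. We then prove that state-augmented dual descent, with local primal decisions and a local dual initializer, reaches the size-independent rate $T^{-1/2}$ at all horizons simultaneously, down to a floor set by the step size. This holds although the optimal multipliers cannot be predicted from any bounded neighborhood. A small dual gap suffices, and the best gap attainable from radius $L$ is $\Theta(1/L)$ per user for path-loss exponents above three. Finally, local least-squares regression of the multipliers has a vanishing dual gap for every distribution of networks in our class, whereas $L_1$ regression can fail at every radius.
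\end{abstract}

\section{Introduction}

Wireless networks often meet long-term rate requirements by letting interfering users take turns. Dual subgradient methods generate this time sharing automatically \cite{ribeiro,neely,nedic}, and graph neural networks (GNNs) supply allocation rules that can be run on networks of any size \cite{eisen}. State-augmented algorithms \cite{calvo,naderi} combine the two. A trained model maps the current dual variables to an allocation, and online dual updates make the allocation switch over time. The price is a transient during which the average rates are infeasible or suboptimal. Uslu, NaderiAlizadeh, Eisen and Ribeiro \cite{uslu} shorten it with a second GNN that predicts the optimal multipliers. They call the method state augmentation with dual variable regression (SA+DR), and observe that it transfers to larger networks.

Existing theory does not say how short the transient can be, or why a regressor with a bounded receptive field should help in a large network. The finite-time bounds of \cite{uslu} involve the distance from the initializer to an optimal multiplier, as do other analyses of learned duals \cite{huang,dinitz}. For link scheduling with step size $\eta$, the bounds of \cite{camargo1} are of order $\eta+1/(\eta T)$, with constants that depend on the network. Scalability theorems \cite{camargo2} compare the outputs of one GNN on different graphs, but do not compare them with the optimum. The sample complexity of learning a single multiplier vector is determined in \cite{le}. Locality of exact solutions is known for strongly convex network problems \cite{rebeschini}, which power control is not.

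In this paper, we first determine the \emph{speed limit of policy switching}. Over planar networks with $N$ users, the worst-case error of the best $T$-slot schedule is $\min\{T^{-1/2},\sqrt N/T\}$ up to logarithms. The upper bound is a short sampling argument in the style of Maurey \cite{pisier}, refining the usual $N/T$ rounding of a Carath\'eodory decomposition (see, e.g., \cite{chaporkar}). The main contribution is the lower bound. Those known for approximate Carath\'eodory problems \cite{mirrokni} use polytopes with no spatial structure. A wireless scheduler has much more freedom, since it can use different allocations in different regions and pay only along their interfaces. We show that this freedom improves the exponent along a line but not in the plane. Unlike the hardness of low-delay scheduling \cite{shah}, the result needs no complexity assumption.

We next explain dual variable regression. Optimal multipliers can depend on arbitrarily distant users, so bounds based on the distance to them cannot justify a local regressor in general. We show that a local rule can nevertheless have a nearly optimal \emph{dual function value}. We find the optimal dependence on its radius for path-loss exponents above three, and prove that least-squares regression produces a rule with vanishing gap. With a small initial gap, SA+DR has error $O(\eta+T^{-1/2})$ for all $N$ and $T$. The transient is thus independent of both the network size and the step size, and it matches the speed limit up to logarithms. Zero initialization needs order $1/\eta$ slots whenever the constraints have a non-negligible cost.

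Several ingredients have earlier sources. The hard networks encode Wang tilings \cite{wang} as independent sets, as in \cite{fglss}. Their analysis rests on a Poincar\'e inequality with random measurements. It was suggested by the Imry--Ma comparison of random fields with interface costs \cite{imry}, and is related to total-variation compressed sensing \cite{needell}. Randomly shifted grids are classical \cite{hochbaum} and related decompositions have been used for scheduling \cite{jung}. Averaging solutions of overlapping subproblems comes from local algorithms for linear programs \cite{kuhn,floreen}. Our analysis of the dynamics uses the standard drift inequality \cite{nedic,neely}.

Section~\ref{sec:model} sets up the problem and Section~\ref{sec:limit} states the speed limit. Section~\ref{sec:dr} treats local dual regression, and Section~\ref{sec:transient} bounds the transient of SA+DR. Section~\ref{sec:conclusion} concludes. All proofs are in the Appendices.

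\section{Wireless Resource Allocation Problem}\label{sec:model}

\subsection{Network Setup and Optimization Problem}

A network $H$ consists of $N$ transmitter--receiver pairs (users) at distinct positions $z_i\in\reals^2$, power gains $h_{ji}\ge0$ from transmitter $j$ to receiver $i$, and a rate requirement $f_{\min}>0$. Distances are measured in the maximum norm, and $d_{ij}=\|z_i-z_j\|_\infty$. Noise and peak power are normalized to one. A power vector $p\in[0,1]^N$ gives the instantaneous and ergodic rates
\begin{equation}
\hat r_i(p)=\ln\Big(1+\frac{F_{ii}h_{ii}p_i}{1+\sum_{j\ne i}F_{ji}h_{ji}p_j}\Big),\qquad r_i(p)=\E\,\hat r_i(p).
\end{equation}
The fading coefficients $F_{ji}$ are independent copies of a random variable $F>0$ with $\E F=1$. They are redrawn in each slot after the power vector is chosen. Rayleigh fading and the absence of fading are both allowed.

A \emph{policy} is a probability distribution $\mu$ on $[0,1]^N$, with rates $r(\mu)=\E_{p\sim\mu}r(p)$. The time-sharing form of the power control problem of \cite{uslu} is
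\begin{equation}\label{eq:problem}
P^\star=\max_\mu\ \one^\top r(\mu)\quad\text{subject to}\quad r(\mu)\ge f_{\min}\one .
\end{equation}
We measure a policy by its loss of utility plus its constraint violation, per user:
\begin{equation}
\err(\mu)=\frac1N\big[P^\star-\one^\top r(\mu)\big]_++\frac1N\big\|[f_{\min}\one-r(\mu)]_+\big\|_1 .
\end{equation}
A \emph{schedule} $p_0,\dots,p_{T-1}$ is identified with its empirical distribution $\mu_T$.

\begin{assumption}[Bounded density and path loss]\label{as:geo}
Every half-open, axis-parallel unit square contains at most $\kappa$ users, and $h_{ji}\le G(1+d_{ij})^{-\alpha}$ for all $i,j$, where $\alpha>2$.
\end{assumption}

\begin{assumption}[Strict feasibility]\label{as:slater}
Some policy $\mu'$ satisfies $r(\mu')\ge(f_{\min}+\xi)\one$, where $\xi>0$.
\end{assumption}

Let $\mathcal H_N$ be the class of $N$-user networks satisfying both assumptions, and $\mathcal H=\bigcup_N\mathcal H_N$. The positive constants $c,C,\Lambda,L_0,M_0$ depend only on $\alpha,\kappa,G,\xi$ and the law of $F$, and \emph{never on $N$}. The values of $c$ and $C$ may change from line to line. Lower bounds require that the class allow strong interference. We call $\mathcal H$ \emph{rich} if $\kappa$, $G$ and $1/\xi$ exceed thresholds, given in Appendix~\ref{app:limit}, that depend only on $\alpha$ and the law of $F$.

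Differentiation and the inequality $\ln(1+y)\le\min\{y,\sqrt y\}$ give
\begin{equation}\label{eq:basic}
r_i,\ f_{\min}\in[0,G],\qquad \Big|\frac{\partial r_i}{\partial p_j}\Big|\le h_{ji}\min\{1,h_{ii}\}\quad(j\ne i),\qquad \E(\hat r_i-f_{\min})^2\le S^2:=G+G^2 .
\end{equation}
At most $C(k+1)$ users lie at distance between $k$ and $k+1$ from any point. Hence, for $L\ge1$,
\begin{equation}\label{eq:omega}
\sum_jh_{ji}\min\{1,d_{ij}/L\}\le C\omega(L),\qquad
\omega(L):=\begin{cases}L^{2-\alpha},&2<\alpha<3,\\ L^{-1}\ln(1+L),&\alpha=3,\\ L^{-1},&\alpha>3.\end{cases}
\end{equation}

\subsection{Dual Problem and State-Augmented Dynamics}

The Lagrangian, the dual function and the per-user dual gap are
\begin{equation}
\Lag(p,\lambda)=\one^\top r(p)+\lambda^\top\big(r(p)-f_{\min}\one\big),\qquad g(\lambda)=\max_p\Lag(p,\lambda),\qquad \gap(\lambda)=\frac{g(\lambda)-P^\star}N .
\end{equation}
We define $\Lag(\mu,\lambda)$ by averaging. The vectors $r(\mu)$ form a compact convex set, so Assumption~\ref{as:slater} gives $\min_{\lambda\ge0}g(\lambda)=P^\star$. The usual consequence of strict feasibility is $\|\lambda^\star\|_1\le CN$ for every minimizer $\lambda^\star$ (cf.\ \cite[Lemma~1]{uslu}). Planar geometry gives a bound on each coordinate.

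\begin{lemma}\label{lem:bounded}
There is a constant $\Lambda$ such that $\|\lambda^\star\|_\infty\le\Lambda$ for every $H\in\mathcal H$ and every optimal multiplier $\lambda^\star$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:bounded}.\end{proof}

A state-augmented algorithm starts from $\lambda_0\ge0$. In slot $t$ it chooses $p_t$ from $(H,\lambda_t)$, possibly at random, observes the instantaneous rates $\hat r_t$, and updates
\begin{equation}\label{eq:dynamics}
\lambda_{t+1}=\big[\lambda_t-\eta(\hat r_t-f_{\min}\one)\big]_+ .
\end{equation}
One slot here corresponds to one dual iteration in \cite{uslu}. We model a bounded receptive field as follows.

\begin{definition}[Local maps]
The \emph{$L$-view} of user $i$ consists of $f_{\min}$, the positions relative to $z_i$ of the users within distance $L$, and the gains among those users. A map from networks to node signals is \emph{$L$-local} if its output at each user is one fixed measurable function of that user's $L$-view. An $L$-local primal policy may also use the multipliers of the users in the view and a random seed shared by the network.
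\end{definition}

\section{The Speed Limit of Policy Switching}\label{sec:limit}

\subsection{Optimal Error of Finite Schedules}

The quantity
\begin{equation}
\mathcal E(N,T)=\sup_{H\in\mathcal H_N}\ \min_{p_0,\dots,p_{T-1}}\err(\mu_T)
\end{equation}
is the worst-case error of a scheduler that knows the network and the horizon and has unlimited computation.

\begin{theorem}[Speed limit]\label{thm:limit}
Let $\mathcal H$ be rich and let $M=\min\{N,T\}\ge M_0$. Then
\begin{equation}\label{eq:limit}
\frac{c}{\ln^5M}\,\frac{\sqrt M}{T}\ \le\ \mathcal E(N,T)\ \le\ C\,\frac{\sqrt M}{T}.
\end{equation}
Moreover, for each $N\ge M_0$ there is a single network in $\mathcal H_N$ with the following property. For every $1\le T\le cN/\ln^3N$, every policy $\mu$ supported on at most $T$ power vectors, with arbitrary weights, has
\begin{equation}\label{eq:support}
\err(\mu)\ge\frac{c}{\sqrt T\,\ln^{7/2}N}.
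\end{equation}
In the networks that give both lower bounds, $h_{ji}=0$ whenever $d_{ij}>2$, and $\lambda^\star=0$ is an optimal multiplier.
\end{theorem}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

In large networks, accuracy $\epsilon$ therefore takes $\epsilon^{-2}$ slots in the worst case, up to logarithms. The $1/T$ rate available for a fixed network sets in only when $T$ reaches about $N$. By \eqref{eq:support}, an exactly optimal policy may need $cN/\ln^3N$ power vectors, nearly the Carath\'eodory bound $N+1$.

The lower bounds hold for every realization of every algorithm, including generative models that sample allocations without dual updates \cite{diffusion}. Since $\lambda^\star=0$, perfect knowledge of the multipliers does not avoid them.

The upper bound in \eqref{eq:limit} uses only the boundedness of the rates, so planar geometry brings at most a logarithmic gain. One-dimensional geometry brings more.

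\begin{corollary}\label{cor:strip}
If all users of $H\in\mathcal H$ lie in $\reals\times[0,1]$, then for every $T$ some schedule has $\err(\mu_T)\le CT^{-2/3}$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:window}.\end{proof}

\subsection{Ingredients of the Lower Bound}

The hard network is an $R\times R$ array of cells. It attains its maximal sum rate when all cells display a common word, chosen from $q$ words. Each cell has two weak users whose constraints test one random linear statistic of the frequencies of the words displayed there. A short schedule cannot reproduce the target frequencies. It may try to pass the tests by using intermediate powers, or by displaying different words in different regions. The next two lemmas show that neither helps much.

Write $\psi(y)=\E\ln(1+yF)$, so that $\psi(h_{ii})$ is the peak rate of user $i$.

\begin{lemma}[Rounding of powers]\label{lem:round}
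There are $G_1>0$ and $c_0\in(0,1)$, depending only on the law of $F$, with the following property. Let the users be the vertices of a graph of maximum degree at most $39$. Let the cross gains be $G_1$ in both directions along edges and zero otherwise, and let $0<h_{ii}\le1$. For every $p$ there is a random independent set $I$ such that, for all $i$,
\begin{equation}\label{eq:round}
r_i(p)\le\psi(h_{ii})\,\E\Big[1_I(i)-c_0\,|p_i-1_I(i)|\Big].
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:round}.\end{proof}

For a function $u$ from the grid $X=\{0,\dots,R-1\}^2$ to $\reals^q$, let $\TV(u)=\sum_{x\sim y}\|u(x)-u(y)\|_1$, summed over unordered pairs of nearest neighbors.

\begin{lemma}[Poincar\'e inequality with random measurements]\label{lem:poincare}
Let $q=2^m$ with $m$ sufficiently large, and let $R$ be the power of two in $[192\sqrt{qm},384\sqrt{qm})$. Let $a_x\in\{-1,1\}^q$, $x\in X$, be independent random vectors, each with four-wise independent uniform coordinates. With probability at least $1/2$, every $u:X\to\reals^q$ satisfies
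\begin{equation}\label{eq:poincare}
\frac14\sum_x\|u(x)\|_2\le\sum_x|\langle a_x,u(x)\rangle|+1536\,m^{3/2}\,\TV(u).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:poincare}.\end{proof}

One scalar measurement per cell thus controls a $q$-dimensional field, at a cost in total variation that is only polylogarithmic in $q$. This is where the dimension enters. The sum of random signs over a square of side $s$ has order $s$, the same order as the perimeter.

\section{Dual Variable Regression from Local Views}\label{sec:dr}

\subsection{Optimal Multipliers Are Not Local}

We start with the obstructions that any local regressor faces.

\begin{proposition}\label{prop:chain}
Let $\mathcal H$ be rich. For every $n\ge6$ divisible by three there are three networks in $\mathcal H_{2n+2}$, each with a unique optimal multiplier, that differ only in the direct gains of at most four users. Draw one of them uniformly and let $L\ge1$ be an integer.
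\begin{enumerate}
\item[(i)] Every $L$-local map $d$ has $\E\|d(H)-\lambda^\star(H)\|_1\ge(n-2L-2)/3$.
\item[(ii)] If $n=3(L+1)$, every nonnegative $L$-local map has $\gap(d(H))\ge c/L$ on one of the three networks.
\item[(iii)] If $n\ge CL$, an $L$-local minimizer of $\E\|d(H)-\lambda^\star(H)\|_1$, or of $\E\|d(H)-\lambda^\star(H)\|_1^2$, takes values in $[0,1]$ and vanishes at all but $CL$ users. It has $\gap(d(H))\ge c$ on all three networks.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

By (i), no radius gives a small prediction error per user uniformly in the network size. By (iii), the $L_1$ loss adopted in \cite{uslu} can lead essentially back to the zero initialization, even with exact labels and unlimited data.

\subsection{Optimal Dual Gap of a Local Regressor}

For a set $Q\subset\reals^2$, let $H_Q$ be the network formed by the users in $Q$ alone. Removing interferers raises rates, so $H_Q\in\mathcal H$. Let $\lambda^\star(H_Q)$ be its optimal multiplier of least Euclidean norm. Partition the plane by a uniformly shifted grid of squares of side $L$, and let $Q(i)$ be the square containing user $i$. The \emph{window regressor} is the average over the shift,
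\begin{equation}\label{eq:window}
d^L_i(H)=\E\big[\lambda_i^\star(H_{Q(i)})\big].
\end{equation}

\begin{theorem}[Optimal local initialization]\label{thm:window}
For $L\ge1$, the map $d^L$ is $L$-local, takes values in $[0,\Lambda]^N$, and satisfies
\begin{equation}
\gap(d^L(H))\le C\omega(L)\qquad\text{for all }H\in\mathcal H .
\end{equation}
If $\alpha>3$ and $\mathcal H$ is rich, the smallest worst-case gap of a nonnegative $L$-local map is $\Theta(1/L)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:window}.\end{proof}

This is a transferability guarantee relative to the optimum. The rule \eqref{eq:window} uses only multipliers of networks with $O(L^2)$ users, and it is nearly optimal on networks of every size.

\subsection{Least-Squares Regression}

A trained regressor is fitted to labels user by user, with no windows built in. We show that the squared loss still produces a small gap.

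Let $(H,y)$ be a random pair with $H\in\mathcal H$, $\E N<\infty$ and label $y\in[0,B]^N$. The label may be an optimal multiplier or an estimate of one, such as a clipped time average of dual iterates. For a node signal $u$ depending on $(H,y)$, put
\begin{equation}
\|u\|_{\mathcal D}^2=\frac{\E\|u\|_2^2}{\E N},\qquad \overline{\gap}(u)=\frac{\E[g(u)-P^\star]}{\E N}.
\end{equation}
Let $\hat y^\ell$ minimize $\|d(H)-y\|_{\mathcal D}$ over all $\ell$-local maps $d$.

\begin{theorem}[Least squares preserves the dual gap]\label{thm:ls}
For every such distribution and all integers $1\le D\le L$,
\begin{equation}\label{eq:ls}
\frac1L\sum_{\ell=L}^{2L-1}\overline{\gap}(\hat y^\ell)\le\overline{\gap}(y)+C(1+B)\Big(\omega(D)+\sqrt{D/L}\Big).
\end{equation}
A nonnegative $\ell$-local map whose squared loss is within $\epsilon^2$ of the minimum has mean gap at most $\overline{\gap}(\hat y^\ell)+G\epsilon$.
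\end{theorem}
\begin{proof}See Appendix~\ref{app:ls}.\end{proof}

For exact labels and $\alpha>3$, the choice $D=\lceil L^{1/3}\rceil$ makes the right side $O(L^{-1/3})$. No independence or stationarity is assumed, and the regression error itself may remain large. The two losses differ because conditional means respect the convexity of $g$, while coordinatewise medians need not.

\section{Transients of State-Augmented Algorithms}\label{sec:transient}

\subsection{A Bound in Terms of the Initial Dual Gap}

We measure a primal policy by its Lagrangian error along its own dual trajectory,
\begin{equation}
\nu=\frac1{NT}\sum_{t=0}^{T-1}\E\big[g(\lambda_t)-\Lag(p_t,\lambda_t)\big].
\end{equation}
This is the error targeted by the trajectory-based training of \cite{uslu}.

\begin{proposition}\label{prop:transient}
Run \eqref{eq:dynamics} on $H\in\mathcal H$ with any primal policy and $\lambda_0\in[0,B]^N$. Define $V>0$ by
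\begin{equation}
V^2=\frac1T\Big(S^2+\frac{2(\gap(\lambda_0)+\nu)}\eta\Big).
\end{equation}
Then
\begin{equation}\label{eq:transient}
\frac1N\E\big\|[f_{\min}\one-r(\mu_T)]_+\big\|_2^2\le4V^2,\qquad
\E\err(\mu_T)\le\nu+\frac{\eta S^2}2+(B+2\Lambda+2)V .
\end{equation}
In the other direction,
\begin{equation}\label{eq:cold}
\Lambda\,\E\err(\mu_T)\ge\gap(0)-\nu-G^2\eta T-2G\|\lambda_0\|_1/N .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:transient}.\end{proof}

The distance $\|\lambda_0-\lambda^\star\|$ does not appear. The bounds \eqref{eq:transient} are concave in $\gap(\lambda_0)$, so they can also be averaged over networks and combined with Theorem~\ref{thm:ls}.

\subsection{Attaining the Speed Limit}

The \emph{window policy} draws a new shifted grid of side $L$ in each slot. In each square $Q$ it plays a maximizer of the Lagrangian of $H_Q$ at the current multipliers, with a fixed rule for ties. This is an $L$-local primal policy.

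\begin{theorem}[Size-independent transient]\label{thm:sadr}
Let $L\ge L_0$ and $\omega(L)\le\eta\le1$. Run \eqref{eq:dynamics} with the window policy from $\lambda_0=d^L(H)$. For every $H\in\mathcal H$ and every $T\ge1$,
\begin{equation}
\E\err(\mu_T)\le C\Big(\eta+\frac1{\sqrt T}\Big),\qquad
\frac1N\E\big\|[f_{\min}\one-r(\mu_T)]_+\big\|_2^2\le\frac CT .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:transient}.\end{proof}

By Theorem~\ref{thm:limit}, this one local algorithm is worst-case optimal on rich classes, up to logarithms, at all horizons $M_0\le T\le\min\{N,\eta^{-2}\}$. The second bound controls percentile rates: the expected fraction of users below $f_{\min}-\delta$ is at most $C/(\delta^2T)$.

The theorem also quantifies the benefit of dual regression. Suppose that $\eta$ is chosen small to make the long-run error small. SA+DR then reaches any accuracy $\delta\ge C\eta$ in $O(\delta^{-2})$ slots, regardless of $\eta$. By \eqref{eq:cold}, an accurate primal policy started from zero keeps an error of order $\gap(0)$ for order $\gap(0)/\eta$ slots. The same holds for the $L_1$ regressor of Proposition~\ref{prop:chain} when $n/L$ is large.

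\begin{remark}
With exact maximizers, zero initialization and $\eta=T^{-1/2}$, the classical analysis \cite{nedic,neely} together with Lemma~\ref{lem:bounded} also gives error $O(T^{-1/2})$ at the chosen horizon. Dual regression removes the trade-off between the transient and the long-run error at a constant step size. Theorem~\ref{thm:limit} shows that no method improves the exponent.
\end{remark}

\begin{remark}
Locality is a restriction on information. We do not claim that the window rules are cheap to compute, or that a particular GNN architecture learns them. For a trained pair of models, Proposition~\ref{prop:transient} applies with the values of $\nu$ and $\gap(\lambda_0)$ that they achieve.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined, up to logarithms, how many slots time sharing needs in planar wireless networks. Local dual regression lets constant-step state-augmented dynamics reach the size-independent limit, even when the optimal multipliers cannot be predicted. The lower bounds concern designed gain matrices, and the upper bounds concern averages over users. The optimal transient for typical random networks, and for the worst individual user, remains open.

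\appendices

\section{Proof of Lemma~\ref{lem:bounded}}\label{app:bounded}

We use a cutoff argument of Caccioppoli type. Let $\mu^\star$ solve \eqref{eq:problem} and put $w_i=1+\lambda_i^\star$. Then $\mu^\star$ maximizes $w^\top r(\mu)$, and $r_i(\mu^\star)=f_{\min}$ whenever $w_i>1$. Considering the cases $w_i>1$ and $w_i=1$ separately gives
\[
w_i\big(r_i(\mu')-r_i(\mu^\star)\big)\ge\xi w_i-G .
\]
For a set $A$ of users, play a sample of $\mu'$ on $A$ and a sample of $\mu^\star$ elsewhere. This cannot increase $w^\top r$ above its value at $\mu^\star$. By the derivative bound in \eqref{eq:basic},
\[
\sum_{i\in A}(\xi w_i-G)\le\sum_{i,j}w_ih_{ji}\,|1_A(i)-1_A(j)| .
\]

Fix $\ell\ge1$ and let $\phi_i=[1-\|z_i-z\|_\infty/\ell]_+$, where $z\in\reals^2$ is chosen to maximize $W=\sum_i\phi_iw_i$. By maximality, the users in any axis-parallel square of side $\ell$ have total weight at most $2W$. Apply the last display to $A=\{i:\phi_i>s\}$ and integrate over $s\in(0,1)$:
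\begin{equation}\label{eq:cutoff}
\xi W-C\ell^2\le\sum_iw_i\sum_jh_{ji}|\phi_i-\phi_j| .
\end{equation}

Users within distance $2\ell$ of $z$ have total weight at most $CW$. Their inner sums are at most $C\omega(\ell)$ by \eqref{eq:omega}. For $k\ge2$, users at distance in $(k\ell,(k+1)\ell]$ have total weight at most $CkW$. For them only the $C\ell^2$ users $j$ with $\phi_j>0$ contribute, so their inner sums are at most $C\ell^2(k\ell)^{-\alpha}$.

Since $\sum_kk^{1-\alpha}<\infty$ and $\ell^{2-\alpha}\le C\omega(\ell)$, the right side of \eqref{eq:cutoff} is at most $C\omega(\ell)W$. Choose the constant $\ell$ so that this is at most $\xi W/2$. Then $w_i\le2W\le C\ell^2/\xi$ for all $i$. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

The function $\psi$ is concave and increasing, with $\psi(y)\le y$ and $\beta:=\psi'(1)\in(0,1)$. Let $\chi(y)=\E(1+yF)^{-1}$, which decreases continuously from one to zero. The function $1/\chi$ is concave, being a harmonic mean of positive affine functions. Choose $G_1$ with $\beta(1/\chi(G_1)-1)=78$, and set $c_0=\beta/79$.

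Fix $i$ with $p_i>0$, and write $h=h_{ii}$ and $s=\sum_{j\sim i}p_j\le39$. If $s>0$, some neighbor has power at least $s/39$. Dropping the other neighbors and using Jensen's inequality gives $r_i(p)\le\psi(hy)$, where $y=p_i\chi(G_1s/39)$. This also holds for $s=0$. Concavity of $\psi$ and of $1/\chi$ gives
\[
\psi(h)-\psi(hy)\ge\beta h(1-y)\ge\beta\Big(\frac1y-1\Big)\psi(hy),\qquad
\beta\Big(\frac1{\chi(G_1s/39)}-1\Big)\ge2s .
\]
Therefore
\begin{equation}\label{eq:ratio}
\frac{r_i(p)}{\psi(h)}\le\frac{p_i}{p_i+2s+\beta(1-p_i)}
\le\frac{p_i}{p_i+s+\beta(1-p_i+s)}
\le\frac{p_i}{p_i+s}\big(1-c_0(1-p_i+s)\big).
\end{equation}
The last step uses $p_i+s+\beta(1-p_i+s)\le1+2s\le79$.

Give each user an independent exponential clock of rate $p_i$. Let $I$ consist of the users whose clock rings before those of all their neighbors. This set is independent, and
\[
\E\,1_I(i)=\frac{p_i}{p_i+s},\qquad \E|p_i-1_I(i)|=\frac{p_i}{p_i+s}(1-p_i+s).
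\]
Thus \eqref{eq:ratio} is \eqref{eq:round}. If $p_i=0$, the clock never rings and both sides of \eqref{eq:round} vanish. \qed

\section{Proof of Lemma~\ref{lem:poincare}}\label{app:poincare}

Let $K=1536\,m^{3/2}$. By homogeneity, it suffices to prove \eqref{eq:poincare} on
\[
\mathcal U=\Big\{u:\ \sum_x\|u(x)\|_2=1,\ \TV(u)\le1/K\Big\}.
\]
Four-wise independence gives $\E\langle a_x,v\rangle^2=\|v\|_2^2$ and $\E\langle a_x,v\rangle^4\le3\|v\|_2^4$. By H\"older's inequality, $\E|\langle a_x,v\rangle|\ge\|v\|_2/\sqrt3$. Since $1/\sqrt3-1/4>1/4$, it is enough to show that
\[
Y=\sup_{u\in\mathcal U}\Big|\sum_x\big(|\langle a_x,u(x)\rangle|-\E|\langle a_x,u(x)\rangle|\big)\Big|
\]
is at most $1/4$ with probability at least $1/2$. We prove $\E Y\le1/8$.

Let $\varepsilon_x$ be independent uniform signs. Symmetrization \cite[Lemma~6.3]{lt} replaces the centering by these signs at the cost of a factor two. The contraction inequality \cite[Thm.~4.12]{lt} gives $\E\sup_{t\in A}\big|\sum_x\varepsilon_x|t_x|\big|\le2\,\E\sup_{t\in A}\big|\sum_x\varepsilon_xt_x\big|$ for bounded $A\subset\reals^X$. Hence
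\begin{equation}\label{eq:sym}
\E Y\le4\,\E\sup_{u\in\mathcal U}\Big|\sum_x\varepsilon_x\langle a_x,u(x)\rangle\Big| .
\end{equation}

Let $Q$ range over the dyadic subsquares of $X$, with side $s_Q$, and let $\sigma$ range over the $q$ coordinates. Put
\[
Z=\max_{\sigma,Q}\frac1{s_Q}\Big|\sum_{x\in Q}\varepsilon_xa_x(\sigma)\Big| .
\]
Each normalized sum is subgaussian with variance proxy one, and there are at most $2qR^2$ of them. For large $m$ we have $R\le q$, so $\E Z\le\sqrt{2\ln(4qR^2)}\le3\sqrt m$.

For a scalar function $v$ on $X$, write $v_Q$ for its average on $Q$, and $Q^+$ for the parent of $Q$. Let $\TV_{Q^+}(v)$ be the variation of $v$ inside $Q^+$. If siblings $Q,Q'$ share a side, join their corresponding points by straight paths. Each edge is used at most $s_Q$ times, so $|v_Q-v_{Q'}|\le\TV_{Q^+}(v)/s_Q$. Any two siblings are at most two such steps apart, and so $s_Q|v_Q-v_{Q^+}|\le2\TV_{Q^+}(v)$. Each parent has four children and there are $\log_2R\le m$ levels. Thus
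\[
\sum_{Q\ne X}s_Q|v_Q-v_{Q^+}|\le8m\TV(v).
\]
The expansion $v=v_X+\sum_{Q\ne X}(v_Q-v_{Q^+})1_Q$ now gives, for every $\sigma$,
\[
\Big|\sum_x\varepsilon_xa_x(\sigma)v(x)\Big|\le Z\big(R|v_X|+8m\TV(v)\big).
\]

Apply this to each coordinate of $u\in\mathcal U$ and sum. The mean of $u$ satisfies $\|u_X\|_1\le R^{-2}\sum_x\sqrt q\,\|u(x)\|_2=\sqrt q/R^2$. By \eqref{eq:sym},
\[
\E Y\le12\sqrt m\Big(\frac{\sqrt q}R+\frac{8m}K\Big)\le\frac1{16}+\frac1{16}.
\]
Markov's inequality completes the proof. \qed

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

\subsection{Upper Bound}

By Carath\'eodory's theorem, some optimal policy $\mu^\star$ has at most $N+1$ atoms, with weights $w_k$. Play atom $k$ in $\lfloor Tw_k\rfloor$ slots. The number of remaining slots is the sum of the fractional parts of the $Tw_k$, which is at most $M$. Fill them with independent draws, with probabilities proportional to those fractional parts. Then $r_i(\mu_T)$ has mean $r_i(\mu^\star)$ and standard deviation at most $G\sqrt M/T$. Since $\err(\mu_T)\le\frac2N\|r(\mu_T)-r(\mu^\star)\|_1$, some outcome has error at most $2G\sqrt M/T$. This holds for all $N$ and $T$, and does not use richness.

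\subsection{Words and Random Tests}

Take $m,q,R,X$ as in Lemma~\ref{lem:poincare}. A \emph{word} is an element $\sigma\in\mathbb F_2^m$. Fix a probability vector $w$ on the $q$ words with
\begin{equation}\label{eq:weights}
\frac1{3q}\le w_\sigma\le\frac3q .
\end{equation}
For each $x\in X$, use independent uniform coefficients in $\mathbb F_2$ to define
\[
A_x(\sigma)=\theta^x_0+\sum_{j,k=1}^m\theta^x_{jk}\sigma_j\sigma_k,\qquad a_x(\sigma)=(-1)^{A_x(\sigma)} .
\]
Since $\sigma_j^2=\sigma_j$, the function $A_x$ is uniform among polynomial functions of degree at most two.

Its values at any four distinct words are independent and uniform. To see this, it suffices to find such a polynomial that equals one at a chosen word and zero at the other three. Translate the chosen word to zero. Some linear form $l_1$ equals one at two of the others, and some linear form $l_2$ equals one at the third. Then $(1+l_1)(1+l_2)$ works.

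For $b\in\mathbb F_2$, let $\pi_{x,b}=w(\{\sigma:A_x(\sigma)=b\})$. The fourth-moment bound gives $\mathbb P(|\langle a_x,w\rangle|>1/2)\le48\|w\|_2^4\le432/q^2$. For large $m$ we have $432R^2/q^2<1/2$. We can therefore fix the coefficients so that \eqref{eq:poincare} holds and all $\pi_{x,b}$ lie in $[1/4,3/4]$.

\subsection{The Network}

\emph{Tiles.} Cell $x=(x_1,x_2)$ consists of the $m^2$ lattice sites $(mx_1+j,\,mx_2+k)$ with $1\le j,k\le m$. Order them along a snake path, so that consecutive sites are nearest neighbors. At the site $s$ with local coordinates $(j,k)$, the word $\sigma$ \emph{displays} the tile
\[
\tau_s(\sigma)=\Big(\sigma_j,\ \sigma_k,\ \theta_0^x+\sum_{(j',k')\text{ up to and including }(j,k)}\theta^x_{j'k'}\sigma_{j'}\sigma_{k'}\Big)\in\mathbb F_2^3 .
\]
At the last site of the cell, the third entry is $A_x(\sigma)$.

Create one \emph{tile user} for each site and each tile that some word displays there. Two tile users conflict if they are at the same site, or if they are at neighboring sites and no word displays both. The conflict graph has degree at most $7+4\cdot8=39$. Give the tile users direct gain one and the cross gains of Lemma~\ref{lem:round}. Their peak rate is $\rho=\psi(1)$.

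An independent set places at most one tile at each site. Call a cell \emph{full} if all its sites are occupied. We claim that
\begin{equation}\label{eq:rigid}
\text{a full cell displays a unique word, and neighboring full cells display the same word.}
\end{equation}
Neighboring tiles with the same $j$ have the same first entry, and those with the same $k$ have the same second entry. At a site with $j=k$ the two entries agree. This defines a word $\sigma$ in each full cell, and forces the same word across a boundary between full cells. The third entry at the first site is determined by the first two entries. Each later third entry equals its predecessor plus $\theta^x_{jk}\sigma_j\sigma_k$, because some word displays both tiles. So the third entries are also those of $\sigma$, proving \eqref{eq:rigid}.

\emph{Probes.} Let $f=f_{\min}\le\rho/80$ be a constant to be fixed. At the last site of cell $x$, add two \emph{probe users} $(x,b)$, $b\in\mathbb F_2$. Probes cause no interference. Probe $(x,b)$ has direct gain $h$. Its only interferers, called its \emph{jammers}, are the at most four tile users at that site whose third entry is $b$, each with gain $h'$. Choose $h,h'$ by continuity so that, at full power, the probe has rate
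\begin{equation}\label{eq:levels}
f(1+\pi_{x,b})\ \text{ with no jammer on},\qquad f\pi_{x,b}\ \text{ with exactly one jammer fully on}.
\end{equation}
Since $\psi(h)\le2f\le\rho$, concavity gives $h\le2f/\rho$. With $\chi$ as in Appendix~\ref{app:round}, the jammed rate satisfies $f/4\le f\pi_{x,b}\le h\chi(h')$. So $h'\le G_2$, where $\chi(G_2)=\rho/8$. By \eqref{eq:basic}, the rate of a probe is $(2G_2f/\rho)$-Lipschitz in the power of each jammer. Fix $f$ so small that this constant is at most $c_1:=c_0\rho/2$.

\emph{Assumptions.} Place the at most ten users of each site at distinct points of its unit square. Assumption~\ref{as:geo} then holds when $\kappa\ge40$ and $G\ge3^\alpha\max\{1,G_1,G_2\}$.

Color the conflict graph properly with $40$ colors, and activate a uniformly random color together with all probes. Each tile user gets $\rho/40\ge2f$. Each probe is jammed with probability at most $1/10$, and so gets at least $5f/4-f/10$. Assumption~\ref{as:slater} thus holds when $\xi\le f/10$. These three conditions on $\kappa,G,\xi$ are our definition of a rich class. The network has $N_m\le10m^2R^2$ users.

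\subsection{The Optimum and the Cost of Defects}

Activating all probes and the tiles of one word gives the sum rate $P_0=\rho m^2R^2+2fR^2$. Draw the word from $w$. By \eqref{eq:levels}, each probe gets exactly $f$.

The indicator of the words that display a given tile is a nonzero polynomial function of degree at most four. A nonzero polynomial function of degree at most $k$ on $\mathbb F_2^m$ is nonzero on at least a fraction $2^{-k}$ of the points \cite[Ch.~13]{ms}. By \eqref{eq:weights}, each tile user gets at least $\rho/48\ge f$. This policy is therefore feasible.

Now let $p$ be any power vector. Sum \eqref{eq:round} over the tile users, and choose an outcome $I_p$ at which the summed expression is at least its mean. Let $v(p)$ be the number of sites left vacant by $I_p$, and let $e(p)=\sum_i|p_i-1_{I_p}(i)|$, summed over tile users. The tile users have total rate at most $\rho(m^2R^2-v)-2c_1e$.

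Raising the probes to full power does not lower their rates. Replacing the tile powers by $1_{I_p}$ then changes their total rate by at most $c_1e$, since each tile user jams at most one probe. After these changes, the two probes of a cell have total rate $2f$ if its last site is occupied, and $3f$ otherwise. As $\rho-f\ge c_1$,
\begin{equation}\label{eq:defect}
\one^\top r(p)\le P_0-c_1\big(v(p)+e(p)\big).
\end{equation}
In particular $P^\star=P_0=g(0)$, so $\lambda^\star=0$ is optimal.

\subsection{The Error of an Arbitrary Policy}

Let $\mu$ have finite support, and put $\Delta=\E_\mu[v+e]$. By \eqref{eq:defect},
\begin{equation}\label{eq:Delta}
c_1\Delta\le N_m\err(\mu).
\end{equation}
Let $\sigma_p(x)$ be the word displayed by cell $x$ under $I_p$ if the cell is full, and the zero word otherwise. Define $u(x)\in\reals^q$ as the law of $\sigma_p(x)$ under $p\sim\mu$, minus $w$. By \eqref{eq:rigid}, at most $4v(p)$ pairs of neighboring cells carry different words. Hence
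\begin{equation}\label{eq:tv}
\TV(u)\le8\Delta .
\end{equation}

Let $e_x(p)$ be the part of $e(p)$ that comes from cell $x$. The rate of probe $(x,b)$ at $p$ is at most
\[
f(1+\pi_{x,b})-f\,1\{A_x(\sigma_p(x))=b\}+f\,1\{x\text{ is not full}\}+c_1e_x(p).
\]
Also, $\mu(A_x(\sigma_p(x))=b)-\pi_{x,b}=(-1)^b\langle a_x,u(x)\rangle/2$. In each cell, select a value of $b$ that makes this nonnegative. Summing the shortfalls of the selected probes gives
\begin{equation}\label{eq:tests}
N_m\err(\mu)\ge\frac f2\sum_x|\langle a_x,u(x)\rangle|-(f+c_1)\Delta .
\end{equation}
Substituting \eqref{eq:Delta}--\eqref{eq:tests} into \eqref{eq:poincare} yields $\sum_x\|u(x)\|_2\le Cm^{3/2}N_m\err(\mu)$. Therefore
\begin{equation}\label{eq:key}
\err(\mu)\ge c\,m^{-7/2}\min_x\|u(x)\|_2 .
\end{equation}

\subsection{Choice of Parameters}

To prove \eqref{eq:limit}, take the largest $m$ with $10\cdot384^2\,2^mm^3\le M$. Then $N_m\le N$, $q\le T$, $m\le\log_2M$ and $q\ge cM/\ln^3M$.

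Split the integer $T-q/2$ as evenly as possible into $q$ nonnegative integers $n_\sigma$, and set $w_\sigma=(n_\sigma+1/2)/T$. Then $\max\{1/2,\,T/q-1\}\le Tw_\sigma\le T/q+1$, which implies \eqref{eq:weights}. For a $T$-slot schedule, the law of $\sigma_p(x)$ has entries in $T^{-1}\mathbb Z$. Every coordinate of $u(x)$ thus has absolute value at least $1/(2T)$. By \eqref{eq:key},
\[
\err(\mu_T)\ge c\,m^{-7/2}\frac{\sqrt q}{T}\ge\frac{c\sqrt M}{T\ln^5M}.
\]

To prove \eqref{eq:support}, choose $m$ in the same way with $N$ in place of $M$, and let $w$ be uniform. If $\mu$ has at most $T\le q/2$ atoms, so does the law of $\sigma_p(x)$. Then $\|u(x)\|_2^2\ge1/T-1/q\ge1/(2T)$, and \eqref{eq:key} applies.

Finally, to obtain exactly $N$ users, take $\lfloor N/N_m\rfloor$ separated copies and add isolated users with direct gain one. The copies contain at least half of the users. No component can exceed its own optimal sum rate, so $N\err$ is the sum of the corresponding quantities over the components. Both bounds lose at most a factor two. \qed

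\section{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

Fix $\tau\in\{0,1,2\}$, and let $y_k=1\{k\equiv\tau\bmod3\}$ for $1\le k\le n$. Put $\delta=\psi(1)/4$ and $f_{\min}=\delta/8$. There are two kinds of users.
\begin{itemize}
\item For $1\le k\le n$, user $u_k$ is at $(k,0)$, occupies $\{k\}$, and has peak rate $\delta$.
\item For $0\le j\le n+1$, user $v_j$ is at $(j,1)$, occupies $J_j=\{j-1,j,j+1\}\cap[1,n]$, and has peak rate $\delta\sum_{k\in J_j}(1+y_k)$.
\end{itemize}
All peak rates lie in $[\delta,4\delta]$, so the direct gains are at most one. Only those of $v_0,v_1,v_n,v_{n+1}$ depend on $\tau$, and the other $v_j$ have peak rate $4\delta$. Users conflict when their sets intersect, with cross gains as in Lemma~\ref{lem:round}. Alternating among the $u$-users and the three residue classes of $v$-users gives everyone at least $\delta/4$. So these networks belong to every rich class.

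For a vector $x\ge0$ of activity fractions, let the \emph{load} of $k$ be the sum of $x$ over the users that occupy $k$. Interval matrices are totally unimodular. Hence the vectors with all loads at most one are exactly the mixtures of independent sets. By Lemma~\ref{lem:round}, every rate vector is dominated by that of such a mixture.

Let $\lambda^\star$ equal $y_k$ at $u_k$ and zero at each $v_j$. For a mixture $x$,
\[
\Lag(x,\lambda^\star)=\delta\sum_k(1+y_k)\,\mathrm{load}_k(x)-\delta n/24 ,
\]
which is maximal when all loads equal one. Let $x^\star$ equal $1/8$ on the $u$-users and $7/24$ on the $v$-users. It has unit loads, is feasible, and is tight at every $u_k$. So $x^\star$ and $\lambda^\star$ are optimal, and $P^\star=\delta\sum_k(1+y_k)-\delta n/24$.

Let $I$ be a residue class of $v$-users. Its sets partition $\{1,\dots,n\}$, and activating it shows that
\begin{equation}\label{eq:gapzero}
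g(0)-P^\star\ge\delta n/24 .
\end{equation}
Let $I_k$ consist of $u_k$ and those of $v_{k\pm2},v_{k\pm5},\dots$ that exist. Its sets also partition $\{1,\dots,n\}$. The two vectors $x^\star\pm(1_{I_k}-1_I)/8$ are nonnegative and have unit loads. They give slack $\pm\delta/8$ to $u_k$, zero slack to the other $u$-users, and positive slack to all $v$-users. Evaluating the Lagrangian at them gives, for all $\lambda\ge0$ and all $k$,
\begin{equation}\label{eq:sharp}
g(\lambda)-P^\star\ge\frac\delta8\,|\lambda_{u_k}-y_k| .
\end{equation}
Together with complementary slackness at the $v$-users, this proves uniqueness of $\lambda^\star$.

The $n-2L-2$ users $u_k$ with $L+1<k<n-L$ have one common $L$-view in all three networks, and no other user has this view. A local map gives them a common value $a$. Their expected absolute error is $(2|a|+|1-a|)/3\ge1/3$, which proves (i). In one of the networks $|a-y_k|\ge1/2$, so \eqref{eq:sharp} proves (ii).

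For (iii), a strict majority of these users have label zero in each of the three networks. So $a=0$ uniquely minimizes their total absolute error in each network separately. Likewise, the $v$-users that see none of the four end users share a view and have label zero. A minimizer of either loss therefore vanishes at all but $CL$ users. Its values lie in $[0,1]$, since otherwise clipping would improve it. By \eqref{eq:basic}, $g$ is $G$-Lipschitz for the norm $\|\cdot\|_1$. With \eqref{eq:gapzero}, this gives $g(d(H))-P^\star\ge\delta n/24-CL$. \qed

\section{Proofs of Theorem~\ref{thm:window} and Corollary~\ref{cor:strip}}\label{app:window}

Fix a partition of the plane into sets $Q$, and let $\epsilon_i=\sum_{j:\,z_j\notin Q(i)}h_{ji}$. By \eqref{eq:basic}, the rate of user $i$ in $H_{Q(i)}$ exceeds its rate in $H$, at the same powers, by an amount in $[0,\epsilon_i]$. Let $g_Q$ be the dual function of $H_Q$, and let $p^{\rm loc}$ concatenate the maximizers that define the $g_Q(\lambda_Q)$. Then for all $\lambda\ge0$,
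\begin{equation}\label{eq:sandwich}
g(\lambda)\le\sum_Qg_Q(\lambda_Q)\le\Lag(p^{\rm loc},\lambda)+\sum_i(1+\lambda_i)\epsilon_i\le g(\lambda)+\sum_i(1+\lambda_i)\epsilon_i .
\end{equation}
A uniformly shifted grid of side $L$ separates $i$ and $j$ with probability at most $2\min\{1,d_{ij}/L\}$. By \eqref{eq:omega},
\begin{equation}\label{eq:eps}
\E\epsilon_i\le C\omega(L).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Locality is immediate, and the range follows from Lemma~\ref{lem:bounded}. Let $\tilde\lambda$ concatenate the vectors $\lambda^\star(H_Q)$, so that $d^L=\E\tilde\lambda$. Let $\lambda^\star$ be optimal for $H$. Convexity, \eqref{eq:sandwich} and optimality in each window give
\[
g(d^L)\le\E g(\tilde\lambda)\le\E\sum_Qg_Q(\tilde\lambda_Q)\le\E\sum_Qg_Q(\lambda^\star_Q)\le P^\star+C(1+\Lambda)\omega(L)N .
\]
The lower bound is Proposition~\ref{prop:chain}(ii), applied with $\lceil L\rceil$.
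\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strip}]
Cut the strip into randomly shifted segments of length $\ell=T^{2/3}$. In a strip, $\sum_jh_{ji}d_{ij}\le C$ because $\alpha>2$. So some shift has $\sum_i\epsilon_i\le CN/\ell$. Each segment has at most $C\ell$ users. By Appendix~\ref{app:limit}, it has a schedule with error at most $C\sqrt\ell/T$ in isolation. The optimal values of the segments sum to at least $P^\star$, by the first inequality in \eqref{eq:sandwich}. Running these schedules together gives error at most $C\sqrt\ell/T+C/\ell$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ls}}\label{app:ls}

Different users condition on different views, so Jensen's inequality does not apply directly. We compare $\hat y^\ell$ with a predictor that uses the same information throughout each square.

Draw a shifted grid of side $D$, independently of $(H,y)$. Define a probability measure with a distinguished user $i$ by $\E^\circ\phi=\E\sum_i\phi(i)/\E N$. Under this measure, the offset of $z_i$ within $Q(i)$ is uniform and independent of $(H,y,i)$. Let $\mathcal F_\ell$ be generated by this offset and the $\ell$-view of $i$. Then $\hat y_i^\ell=\E^\circ[y_i\mid\mathcal F_\ell]\in[0,B]$.

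Let $W_Q$ be the subnetwork within distance $\ell$ of the square $Q$, with positions relative to the corner of $Q$. Let $\mathcal G$ be generated by $W_{Q(i)}$ and the offset of $i$, and put $\tilde y_i=\E^\circ[y_i\mid\mathcal G]$. Since $\mathcal F_\ell\subset\mathcal G\subset\mathcal F_{\ell+D}$,
\begin{equation}\label{eq:nested}
\E^\circ(\tilde y_i-\hat y_i^\ell)^2\le\|\hat y^{\ell+D}\|_{\mathcal D}^2-\|\hat y^\ell\|_{\mathcal D}^2=:\delta_\ell^2 .
\end{equation}

Both $g_Q$ and $\tilde y_Q$ are determined by $W_Q$. So is the least-norm subgradient $s_Q$ of $g_Q$ at $\tilde y_Q$, whose entries lie in $[-G,G]$. Thus $s_i$ is $\mathcal G$-measurable and $\E^\circ[s_i(y_i-\tilde y_i)]=0$. The subgradient inequality, \eqref{eq:sandwich} and \eqref{eq:eps} now give
\[
\E g(\tilde y)\le\E\sum_Qg_Q(\tilde y_Q)\le\E\sum_Qg_Q(y_Q)\le\E g(y)+C(1+B)\omega(D)\,\E N .
\]
Since $g$ is $G$-Lipschitz for $\|\cdot\|_1$, \eqref{eq:nested} implies
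\[
\overline{\gap}(\hat y^\ell)\le\overline{\gap}(y)+C(1+B)\omega(D)+G\delta_\ell .
\]

The sequence $\|\hat y^\ell\|^2_{\mathcal D}$ is nondecreasing and lies in $[0,B^2]$. Hence $\sum_{\ell=L}^{2L-1}\delta_\ell^2\le DB^2$, and the average of the $\delta_\ell$ is at most $B\sqrt{D/L}$. This proves \eqref{eq:ls}.

By the Pythagorean theorem, a local map with excess loss at most $\epsilon^2$ is within $\epsilon$ of $\hat y^\ell$ in $\|\cdot\|_{\mathcal D}$. The last assertion follows from the Lipschitz bound. \qed

\section{Proofs of Proposition~\ref{prop:transient} and Theorem~\ref{thm:sadr}}\label{app:transient}

For fixed $\lambda\ge0$, nonexpansiveness of the projection and \eqref{eq:basic} give
\[
\E\|\lambda_{t+1}-\lambda\|_2^2\le\E\|\lambda_t-\lambda\|_2^2+\eta^2S^2N-2\eta\,\E\big[\Lag(p_t,\lambda_t)-\Lag(p_t,\lambda)\big].
\]
Let $\bar g=T^{-1}\sum_{t<T}\E g(\lambda_t)\ge P^\star$. It is finite because $0\le\lambda_t\le\lambda_0+\eta tG\one$. Summing over $t$,
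\begin{equation}\label{eq:drift}
\frac{\E\|\lambda_T-\lambda\|_2^2-\|\lambda_0-\lambda\|_2^2}{2\eta T}\le\frac{\eta S^2N}2+\E\Lag(\mu_T,\lambda)-\bar g+\nu N .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:transient}]
Take $\lambda=\lambda_0$ in \eqref{eq:drift} and use $\Lag(\mu_T,\lambda_0)\le g(\lambda_0)$. This gives
\begin{equation}\label{eq:travel}
\E\|\lambda_T-\lambda_0\|_2^2\le\eta^2T^2NV^2 .
\end{equation}
The projection in \eqref{eq:dynamics} only increases coordinates, so
\[
f_{\min}\one-r(\mu_T)\le\frac{\lambda_T-\lambda_0}{\eta T}+\frac1T\sum_{t<T}\big(\hat r_t-r(p_t)\big).
\]
The last term is an average of martingale differences, with mean squared norm at most $NS^2/T\le NV^2$. With \eqref{eq:travel}, this proves the first bound in \eqref{eq:transient}. It also shows that $\E\|[f_{\min}\one-r(\mu_T)]_+\|_1\le2VN$.

Next take $\lambda=0$ in \eqref{eq:drift}. Since $\|\lambda_0\|_2^2-\|\lambda_T\|_2^2\le2\|\lambda_0\|_2\|\lambda_T-\lambda_0\|_2$,
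\begin{equation}\label{eq:utility}
P^\star-\E\,\one^\top r(\mu_T)\le\Big(\nu+\frac{\eta S^2}2+BV\Big)N .
\end{equation}
Every policy satisfies $\Lag(\mu,\lambda^\star)\le P^\star$, so Lemma~\ref{lem:bounded} gives
\begin{equation}\label{eq:overshoot}
\big[\one^\top r(\mu)-P^\star\big]_+\le\Lambda\big\|[f_{\min}\one-r(\mu)]_+\big\|_1 .
\end{equation}
The identity $[a]_+=a+[-a]_+$, with \eqref{eq:utility} and \eqref{eq:overshoot}, proves the second bound in \eqref{eq:transient}.

For \eqref{eq:cold}, both $g$ and $\Lag(p,\cdot)$ are $G$-Lipschitz for $\|\cdot\|_1$. Therefore
\[
\one^\top r(p_t)\ge g(0)-\big[g(\lambda_t)-\Lag(p_t,\lambda_t)\big]-2G\|\lambda_t\|_1 .
\]
Use $\|\lambda_t\|_1\le\|\lambda_0\|_1+\eta tGN$, average over $t<T$, take expectations, and apply \eqref{eq:overshoot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sadr}]
Assumption~\ref{as:slater} gives $g(\lambda)\ge\xi\sum_i(1+\lambda_i)$. The grid used in slot $t$ is independent of $\lambda_t$. Hence \eqref{eq:sandwich} and \eqref{eq:eps} give $\nu N\le C\omega(L)\bar g$. Choose $L_0$ so that this implies $\nu N\le\bar g/2$.

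The left side of \eqref{eq:drift} is nonnegative at $\lambda=\lambda_0$. Thus $\bar g\le2g(\lambda_0)+\eta S^2N\le CN$, and so $\nu\le C\omega(L)\le C\eta$. Theorem~\ref{thm:window} gives $\gap(\lambda_0)\le C\eta$ and allows $B=\Lambda$. Therefore $V^2\le C/T$, and \eqref{eq:transient} proves both assertions.
\end{proof}

\end{document}
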